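\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\w{{\bf w}}
\def\bu{{\bf u}}\def\bb{{\bf b}}\def\e{{\bf e}}\def\h{{\bf h}}\def\0{{\bf 0}}
\def\A{{\cal A}}\def\C{{\cal C}}\def\G{{\cal G}}\def\T{{\cal T}}
\def\U{{\cal U}}\def\W{{\cal W}}\def\X{{\cal X}}\def\Y{{\cal Y}}
\def\R{\mathbb{R}}

\begin{document}

\title{The Cone Dimension in Completely Positive Reformulations of Polynomial Optimization Problems with Many Linear Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cone Dimension in Completely Positive Reformulations}
\institute{}
\maketitle

\begin{abstract}
A polynomial optimization problem of degree $d\geq2$ in $n$ nonnegative variables with $m$ linear inequalities can be reformulated, without slack variables, over the cone of completely positive tensors of order $d$ and dimension $m+n+1$. We ask how far this dimension can be lowered while the variable, the objective and the order stay the same. For fixed $n,d\geq2$ and full-dimensional feasible sets, we construct exact reformulations of dimension $O(m^{k/(k+d-1)})$, where $k=\lfloor n/2\rfloor$, and of dimension $O(v^{1/d})$, where $v$ counts vertices and extreme directions. The second bound is optimal for every $n$. The first is optimal for $n=2,3$, where the least dimension is $\Theta(m^{1/d})$ for almost every irredundant system. For random constraints tangent to a sphere, the expected least dimension is $\Theta(m^{1/d})$ for every fixed $n$. We also determine when the dual problems are strictly feasible, and give a variant with auxiliary variables whose dual is exact and attained for every objective that is bounded below.
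\end{abstract}

\section{Introduction}
A polynomial optimization problem (POP) asks for the minimum of a polynomial on a set described by polynomial constraints. It is NP-hard already for a quadratic objective and linear constraints. One way to study it is to move all of its nonconvexity into the cone of completely positive tensors. The resulting linear conic problem is called a completely positive tensor program (CPTP), and its size is governed by the order and the dimension of that cone.

In 2009, Burer \cite{Burer} gave such a reformulation for quadratic problems with linear and binary constraints. Pe\~na {\it et al.} \cite{PVZ} and Arima {\it et al.} \cite{AKK} extended the approach to higher degrees, and Xia and Zuluaga \cite{XZ} refined it for linear equations. In this approach, each linear inequality receives a slack variable. Recently, Chen {\it et al.} \cite{CYZ} showed how to avoid slack variables. For an objective of degree $d$ in $n$ nonnegative variables with $m$ linear inequalities, their variable is a tensor of order $d$ and dimension $n+1$, and a linear image of it must be completely positive. This image has dimension $m+n+1$, so each inequality still costs one coordinate of the cone.

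If auxiliary variables are accepted, the polyhedron can first be replaced by a linear extended formulation. This yields dimension $O(m^{2/3})$ for polygons, by Shitov \cite{Shitov}, and $O(\sqrt m)$ for random polytopes of fixed dimension, by Kwan {\it et al.} \cite{KSZ}. For generic polytopes, that route cannot go below order $\sqrt m$ \cite{FRT,Padrol}. Without auxiliary variables, we know of no earlier sublinear bound.

In this paper, we keep the variable, the objective and the order used in \cite{CYZ}, and change only the linear map. Let $\nu_d(F)$ be the least cone dimension obtainable in this way for a full-dimensional feasible set $F$. For fixed $n,d\geq2$ and $k=\lfloor n/2\rfloor$, we prove the following.
\begin{itemize}
\item We always have $\nu_d(F)=O(m^{k/(k+d-1)})$, which is sublinear in $m$. Also, $\nu_d(F)=O(v^{1/d})$ if $F$ has $v$ vertices and extreme directions (Theorem \ref{upper}).
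\item The bound in $v$ is optimal for every $n$, and the bound in $m$ is optimal for $n=2,3$. For $m$ random constraints tangent to a sphere, the expectation of $\nu_d(F)$ is $\Theta(m^{1/d})$ for every $n$ (Corollary \ref{sharp}).
\item For some $m$-gons, constraints of the mode product form used in \cite{CYZ} need a cone of dimension at least $m$, even if several of them are combined (Proposition \ref{mode}).
\end{itemize}
Thus, for $n\leq3$, the constraint tensor needs only $O(m)$ entries instead of $\Theta(m^d)$. For $n\geq4$, we do not determine the worst-case exponent of $m$.

The construction has two steps. One form of degree $d$ in $O(s)$ variables selects among $s^d$ polyhedral pieces. A finite difference of order $d$ then removes the selecting variables at a constant additive cost. Imposing constraints through successively nonnegative forms is taken from \cite{AKK,Burer,PVZ}. Addressing a table by several digits is a classical device; related ideas appear in polynomial evaluation \cite{PS} and disjunctive programming \cite{VN}. Our generic lower bound adapts the parameter count of \cite{FRT,Padrol}.

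Section 2 fixes the notation and states the earlier results we need. Section 3 develops the two steps of the construction. Section 4 contains the upper bounds, the lower bounds and the dual problems. Section 5 lists what remains open.

\section{Preliminaries}
Throughout, $n\geq2$, $d\geq2$, $q=n+1$ and $k=\lfloor n/2\rfloor$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $n$ and $d$, unless stated otherwise.

\subsection{Basic notation}
We write $[s]=\{1,\ldots,s\}$ and let $\e$ be the all-ones vector. The coordinates of $\R^q$ are numbered $0,\ldots,n$, and $\e_0$ is the first unit vector. The space of symmetric tensors of order $d$ and dimension $N$ is $S^{d,N}$, and $M_d(\z)=\z\circ\cdots\circ\z$. For a matrix $A$, we abbreviate the mode product by
$$
\X[A]=\X\times_1A\times_2\cdots\times_dA,\qquad\mbox{so that}\quad M_d(\y)[A]=M_d(A\y).
$$
The forms of degree $d$ are the functions $\A\z^d=\langle\A,M_d(\z)\rangle$. For a polynomial $f\in\R_d[\x]$ of degree at most $d$, the tensor $\A_f\in S^{d,q}$ is defined by $f(\x)=\langle\A_f,M_d(1,\x)\rangle$.

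If $Z\subseteq\R^N$ is closed under nonnegative scaling, $\C^*_d(Z)$ denotes the convex cone of finite sums of tensors $M_d(\z)$ with $\z\in Z$. The completely positive cone is $\C^*_{N,d}=\C^*_d(\R^N_+)$. Its dual $\C_{N,d}$ is the copositive cone.

\subsection{Completely positive reformulations on polyhedra}
We minimize $f\in\R_d[\x]$ over
\begin{equation}\label{F}
F=\{\x\in\R^n~|~B\x\leq\bb,~\x\geq\0\},\qquad B\in\R^{m\times n},
\end{equation}
and we always assume that $F$ has nonempty interior. It may be unbounded. Put
$$
K=\{(x_0,\x)\in\R^q_+~|~B\x\leq x_0\bb\}.
$$
This cone consists of the positive multiples of the points $(1,\x)$, $\x\in F$, and of the points $(0,\x)$ with $\x$ in the recession cone $REC_F$. Hence the lifted feasible set of \cite{CYZ}, which is the sum of $C_F={\rm conv}\{M_d(1,\x)~|~\x\in F\}$ and $R_F={\rm conv}\{M_d(0,\x)~|~\x\in REC_F\}$, equals
\begin{equation}\label{lifted}
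C_F+R_F=\{\X\in\C^*_d(K)~|~\X_{0\cdots0}=1\}.
\end{equation}
It is closed, and its projection onto the entries $(\X_{0\cdots0i})_{i\in[n]}$ is $F$. By continuity, $f\geq\lambda$ on $F$ if and only if $\A_f\y^d\geq\lambda y_0^d$ on $K$. So the infimum of $\langle\A_f,\X\rangle$ over (\ref{lifted}) is $\inf_Ff$.

\begin{definition}\label{def1}
A {\it slack-free reformulation} of $F$ of dimension $N$ is a linear map $\Phi:S^{d,q}\to S^{d,N}$ such that the feasible set of
\begin{equation}\label{primal}
\inf~\langle\A_f,\X\rangle\quad{\rm s.t.}\quad\X_{0\cdots0}=1,~~\Phi(\X)\in\C^*_{N,d}
\end{equation}
is $C_F+R_F$. The least such $N$ is denoted by $\nu_d(F)$. An {\it extended reformulation} of dimension $N$ with $\ell$ equations writes $C_F+R_F$ as a linear image of the subset of $\C^*_{N,d}$ defined by $\ell$ affine equations.
\end{definition}
A closed convex set is determined by its linear infima. So $\Phi$ is a slack-free reformulation exactly when (\ref{primal}) has value $\inf_Ff$ for all $f\in\R_d[\x]$. In this language, the construction in \cite[Section 4.1]{CYZ}, with $\alpha=\0$ there, reads as follows.

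\begin{theorem}\label{cyz}{\rm\cite{CYZ}}
Let $A$ consist of the rows of $(\bb,-B)$ and of the identity matrix $I_q$. Then $\X\mapsto\X[A]$ is a slack-free reformulation. Hence $\nu_d(F)\leq m+n+1$.
\end{theorem}

We also use the level-zero case of Matou\v{s}ek's shallow cutting lemma. Here a simplex is a full-dimensional, possibly unbounded, intersection of at most $n+1$ closed half-spaces. General position is not needed, as one can perturb the hyperplanes and pass to a limit.

\begin{theorem}\label{cut}{\rm\cite{Mat}}
Let $Q\subseteq\R^n$ be a full-dimensional polytope with $\mu$ facets, and let $1\leq r\leq\mu$. Then $Q$ can be covered by $O(r^k)$ simplices such that the interior of each simplex meets at most $\mu/r$ of the facet hyperplanes.
\end{theorem}

\section{Encodings of polyhedral cones}
In this section, we describe $K$ as a projection of a nonconvex subset of an orthant, and show that this description can be converted into a slack-free reformulation.

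\subsection{Elimination of the auxiliary variables}
\begin{definition}
A set $Z\subseteq\R^M_+$ is {\it facial} if there is a chain $\R^M_+=Z_0\supseteq\cdots\supseteq Z_r=Z$ with $Z_j=\{\z\in Z_{j-1}~|~g_j(\z)=0\}$, where $g_j$ is a form of degree $d$ that is nonnegative on $Z_{j-1}$.

An {\it encoding of size $M$} of a set $K'\subseteq\R^q_+$ consists of a facial set $Z\subseteq\R^M_+$ and a matrix $P$ with $PZ=K'$, such that for some constant $c$, every $\y\in K'$ has a preimage $\z\in Z$ with $\|\z\|\leq c\,\e^\top\y$.
\end{definition}

The next lemma is the standard mechanism behind \cite{AKK,Burer,PVZ}.

\begin{lemma}\label{facial}
{\rm(1)} Let $Z$ be facial and $\z_1,\ldots,\z_p\geq\0$. If $\sum_iM_d(\z_i)$ lies in the linear span of $\C^*_d(Z)$, then every $\z_i$ lies in $Z$.

\noindent{\rm(2)} A Cartesian product of facial sets is facial. A facial set remains facial when an equation $\h^\top\z=0$ or $z_az_b=0$ is imposed.
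\end{lemma}
{\bf Proof.} (1) Each $g_j$ defines a linear functional that vanishes on $\C^*_d(Z)$, so $\sum_ig_j(\z_i)=0$. If all $\z_i$ lie in $Z_{j-1}$, the terms are nonnegative, and therefore all $\z_i$ lie in $Z_j$. Induction on $j$ gives the claim.

(2) For a product, use the forms of one factor and then those of the other. For the equations, use $(\h^\top\z)^2(\e^\top\z)^{d-2}$ and $z_az_b(\e^\top\z)^{d-2}$.
\qed

\begin{example}\label{exA}
For the matrix $A$ of Theorem \ref{cyz}, the set $AK$ is the intersection of the range of $A$ with the orthant, so it is facial. Since $A$ is injective, Lemma \ref{facial}(1) shows that $\X[A]$ is completely positive if and only if $\X\in\C^*_d(K)$.
\end{example}

In Example \ref{exA}, the point of the facial set depends linearly on $\y\in K$, which is why no slack variables appear. In the encodings below it does not. The following lemma makes linearity unnecessary.

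\begin{lemma}\label{elim}
Suppose that $K$ has an encoding of size $M$, and let $N=M+2dq$. Then there is a linear map $\Phi:S^{d,q}\to S^{d,N}$ such that
\begin{equation}\label{preimage}
\Phi(\X)\in\C^*_{N,d}\quad\Longleftrightarrow\quad\X\in\C^*_d(K).
\end{equation}
In particular, $\nu_d(F)\leq M+2dq$.
\end{lemma}
{\bf Proof.} Let $Z$, $P$ and $c$ be given by the encoding. Write the points of $\R^N$ as $(\z,\bu_1,\bu'_1,\ldots,\bu_d,\bu'_d)$ with $\z\in\R^M$ and $\bu_j,\bu'_j\in\R^q$. Let $\widehat Z\subseteq\R^N_+$ be defined by
$$
\z\in Z,\qquad\bu_j+\bu'_j=P\z,\qquad\bu_j=\0~\mbox{ or }~\bu'_j=\0\qquad(j\in[d]).
$$
The last condition says that each coordinate of $\bu_j$ times each coordinate of $\bu'_j$ is zero. So $\widehat Z$ is facial by Lemma \ref{facial}(2). For $\epsilon\in\{0,1\}^d$, put
$$
L_\epsilon\z=\big(\z,~\epsilon_1P\z,~(1-\epsilon_1)P\z,~\ldots,~\epsilon_dP\z,~(1-\epsilon_d)P\z\big).
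$$
Since $PZ\subseteq\R^q_+$, we have $\widehat Z=\bigcup_\epsilon L_\epsilon Z$. Call $\epsilon$ even or odd according to the parity of its number of zero entries.

Let $E_j\y\in\R^N$ have $\bu_j=\y$, $\bu'_j=-\y$ and all other blocks zero. Summing over the permutations $\sigma$ of $[d]$, define
$$
\Psi(\X)=\sum_\sigma\X\times_1E_{\sigma(1)}\times_2\cdots\times_dE_{\sigma(d)}\in S^{d,N}.
$$
We have $L_\epsilon\z=L_{\0}\z+\sum_j\epsilon_jE_jP\z$. Thus $M_d(L_\epsilon\z)$ is a polynomial of degree at most $d$ in $\epsilon$, in which $\epsilon_1\cdots\epsilon_d$ has the coefficient $\Psi(M_d(P\z))$. Every other monomial omits some $\epsilon_j$ and cancels in the alternating sum. Hence
\begin{equation}\label{diff}
\sum_{\epsilon~{\rm even}}M_d(L_\epsilon\z)-\sum_{\epsilon~{\rm odd}}M_d(L_\epsilon\z)=\Psi(M_d(P\z)).
\end{equation}

Next, we absorb the negative terms. The tensors $M_d(\z)$ with $\z\in Z$ and $\|\z\|\leq c$ form a bounded subset of the span of $\C^*_d(Z)$. So a large multiple $\W$ of a relative interior point of $\C^*_d(Z)$ satisfies $\W-M_d(\z)\in\C^*_d(Z)$ for all these $\z$. Define
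\begin{equation}\label{Phi}
\Phi(\X)=\Psi(\X)+\langle\X,M_d(\e)\rangle\,\T,\qquad\T=\sum_{\epsilon~{\rm odd}}\W[L_\epsilon].
\end{equation}

Let $\y\in K$ with $\e^\top\y=1$, and choose $\z\in Z$ with $P\z=\y$ and $\|\z\|\leq c$. By (\ref{diff}),
\begin{equation}\label{complete}
\Phi(M_d(\y))=\sum_{\epsilon~{\rm even}}M_d(L_\epsilon\z)+\sum_{\epsilon~{\rm odd}}\big(\W-M_d(\z)\big)[L_\epsilon]\in\C^*_d(\widehat Z).
\end{equation}
Therefore $\Phi$ maps $\C^*_d(K)$ into $\C^*_{N,d}$.

Conversely, suppose that $\Phi(\X)\in\C^*_{N,d}$. As $K$ has nonempty interior, the tensors $M_d(\y)$ with $\y\in K$ span $S^{d,q}$. By (\ref{complete}), $\Phi(\X)$ then lies in the span of $\C^*_d(\widehat Z)$. Lemma \ref{facial}(1) gives
$$
\Phi(\X)=\sum_iM_d(L_{\epsilon^i}\z_i),\qquad\z_i\in Z,\quad\epsilon^i\in\{0,1\}^d.
$$
Consider the subtensor whose $j$-th index runs through the block $\bu_j$, for each $j\in[d]$. For $\Psi(\X)$, it equals $\X$. For a tensor $\Y[L_\epsilon]$, it equals $\epsilon_1\cdots\epsilon_d\,\Y[P]$. In particular it vanishes for $\T$, because $(1,\ldots,1)$ is even. Comparing subtensors, we obtain
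$$
\X=\sum_{i:~\epsilon^i=(1,\ldots,1)}M_d(P\z_i)\in\C^*_d(K).
$$
This proves (\ref{preimage}), and the last statement follows from (\ref{lifted}).
\qed

\begin{remark}
The map $\Psi$ in (\ref{Phi}) depends only on the dimensions. The data $(B,\bb)$ enter through the single tensor $\T$, which has order $N^d$ distinct entries. The next lemma shows how to use this room.
\end{remark}

\subsection{Encoding a union of polyhedral cones}
\begin{lemma}\label{table}
Let $s,t,h$ be positive integers. A nonempty union of at most $s^{d-1}t$ cones of the form $\{\y\in\R^q_+~|~H\y\geq\0\}$, with $H\in\R^{h\times q}$, has an encoding of size
$$
(q+d-2)s+(q+h)t.
$$
\end{lemma}
{\bf Proof.} Repeating cones if necessary, label their matrices $H_\iota$ by the addresses $\iota=(i_1,\ldots,i_{d-1},l)\in[s]^{d-1}\times[t]$. Let $\z$ consist of the nonnegative variables
$$
\y_i\in\R^q,\qquad a_{j,i}\in\R,\qquad(\y'_l,\w_l)\in\R^q\times\R^h,
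$$
where $i\in[s]$, $2\leq j\leq d-1$ and $l\in[t]$. Their number is the stated size. Put $\y=P\z=\sum_i\y_i$, and let $Z'$ be defined by the following conditions:
\begin{itemize}
\item at most one $\y_i$ is nonzero, at most one pair $(\y'_l,\w_l)$ is nonzero, and for each $j$ at most one $a_{j,i}$ is nonzero;
\item $\sum_l\y'_l=\y$, and $\sum_ia_{j,i}=\e^\top\y$ for each $j$.
\end{itemize}
The set $Z'$ is facial by Lemma \ref{facial}(2). Consider the form of degree $d$
$$
g(\z)=(\e^\top\y)^{d-2}\sum_{l}\|\w_l\|^2+\sum_\iota\Big(\prod_{j=2}^{d-1}a_{j,i_j}\Big)(H_\iota\y_{i_1})^\top(H_\iota\y'_l-2\w_l).
$$
Let $\z\in Z'$. If $\y=\0$, the second sum vanishes and $g(\z)\geq0$. If $\y\neq\0$, there is exactly one address $\iota$ with $\y_{i_1}=\y'_l=\y$ and $a_{j,i_j}=\e^\top\y$ for all $j$. Every other address contributes zero, so
$$
g(\z)=(\e^\top\y)^{d-2}\,\|\w_l-H_\iota\y\|^2.
$$
Hence $Z=\{\z\in Z'~|~g(\z)=0\}$ is facial. For $\z\in Z$, either $\y=\0$ or $H_\iota\y=\w_l\geq\0$, so $P\z$ lies in the union.

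Conversely, let $\y\geq\0$ satisfy $H_\iota\y\geq\0$. Set $\y_{i_1}=\y'_l=\y$, $a_{j,i_j}=\e^\top\y$, $\w_l=H_\iota\y$, and all other variables to zero. This is a preimage of $\y$ in $Z$. It is linear in $\y$ for each of the finitely many addresses, which gives the norm bound.
\qed

\section{Equivalent CPTPs of small dimension}
We now prove the upper bounds, show in which cases they are optimal, and examine the dual problems.

\subsection{Upper bounds}
\begin{theorem}\label{upper}
Let the set $F$ in {\rm(\ref{F})} have nonempty interior, and let $v$ be the total number of its vertices and extreme recession directions. Then

\noindent{\rm(1)} $\nu_d(F)\leq(n+1)(3n+d+1)\lceil v^{1/d}\rceil+2d(n+1)$;

\noindent{\rm(2)} $\nu_d(F)=O(m^{k/(k+d-1)})$ for fixed $n$ and $d$, where $k=\lfloor n/2\rfloor$.
\end{theorem}
{\bf Proof.} (1) The cone $K$ has $v$ extreme rays. Each is cut out of $\R^q_+$ by $q-1$ equations $\h_i^\top\y=0$, or equivalently by the $q$ inequalities $\h_i^\top\y\geq0$ and $-\sum_i\h_i^\top\y\geq0$. Apply Lemma \ref{table} with $h=q$ and $s=t=\lceil v^{1/d}\rceil$. The union of the rays has an encoding $(Z,P)$ of size $(3q+d-2)s$.

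By Carath\'eodory's theorem, the map $(\z_1,\ldots,\z_q)\mapsto\sum_iP\z_i$ sends the facial set $Z^q$ onto $K$. The norm condition persists, since each summand of $\y$ has coordinate sum at most $\e^\top\y$. So $K$ has an encoding of size $q(3q+d-2)s$, and Lemma \ref{elim} applies.

(2) The set $Q=\{\y\in K~|~\e^\top\y=1\}$ is an $n$-dimensional polytope with $\mu\leq m+q$ facets. Apply Theorem \ref{cut} in its affine hull, and discard the simplices whose interior misses the interior of $Q$. The remaining ones are closed and cover a dense subset of $Q$, so they cover $Q$.

Let $\Delta$ be a remaining simplex. A facet inequality of $Q$ whose hyperplane misses the interior of $\Delta$ holds on all of $\Delta$. Thus $Q\cap\Delta$ is described by at most $\mu/r+q$ inequalities. After homogenization, $K$ is a union of $O(r^k)$ cones as in Lemma \ref{table}, with $h\leq\mu/r+q$. Take $t=1$ and $s=O(r^{k/(d-1)})$. Lemmas \ref{elim} and \ref{table} give
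$$
\nu_d(F)=O\big(r^{k/(d-1)}+\mu/r\big).
$$
The choice $r=\mu^{(d-1)/(k+d-1)}$ completes the proof.
\qed

\begin{example}
Consider quadratic programs over an $m$-gon. The polygon is a union of $m-2$ triangles, so Lemma \ref{table} applies with $d=2$, $q=h=3$ and $s=t=\lceil\sqrt m\rceil$. Hence $\nu_2(F)\leq9\lceil\sqrt m\rceil+12$. For $m=10^4$, this is a matrix cone of dimension $912$, against $10003$ in Theorem \ref{cyz}. In both cases the variable is the same $3\times3$ matrix.
\end{example}

\subsection{Lower bounds}
A family $(F_\omega)_{\omega\in\Lambda}$ is called semialgebraic if the set $\{(\omega,\x)~|~\omega\in\Lambda,~\x\in F_\omega\}$ is semialgebraic. Put $D=\dim S^{d,q}=\binom{n+d}{d}$.

\begin{theorem}\label{lower}
Let $(F_\omega)_{\omega\in\Lambda}$ be a semialgebraic family of sets of the form {\rm(\ref{F})}. Suppose that $\dim\Lambda=\rho$ and that $\omega\mapsto F_\omega$ is finite-to-one. For all $\omega$ outside a semialgebraic set of dimension less than $\rho$,
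$$
\nu_d(F_\omega)\geq(\rho/D)^{1/d},
$$
and every extended reformulation of $F_\omega$ with $\ell$ equations has dimension at least $(\rho/(D+\ell))^{1/d}$.
\end{theorem}
{\bf Proof.} Fix $N$ with $DN^d<\rho$. Let $\Gamma$ consist of the pairs $(\omega,\Phi)$ such that the feasible set of (\ref{primal}) projects onto $F_\omega$ under $\X\mapsto(\X_{0\cdots0i})_{i\in[n]}$. Every slack-free reformulation of dimension $N$ gives such a pair. By the theorems of Carath\'eodory and Tarski--Seidenberg, $\C^*_{N,d}$ and $\Gamma$ are semialgebraic.

The maps $\Phi$ form a space of dimension at most $DN^d$, and each of them is paired with finitely many $\omega$. Hence $\dim\Gamma\leq DN^d<\rho$, and the same bound holds for the projection of $\Gamma$ to $\Lambda$; see \cite{BCR} for these properties of dimension. We exclude these projections for the finitely many $N$ in question.

In an extended reformulation, the right-hand sides can be scaled to $0$ or $1$. The equations and the linear image are then given by at most $(D+\ell)N^d$ real parameters. The same argument applies to each of the finitely many pairs $(N,\ell)$ with $(D+\ell)N^d<\rho$.
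\qed

Theorems \ref{upper} and \ref{lower} match in the following cases.

\begin{corollary}\label{sharp}
Fix $n\geq2$ and $d\geq2$.

\noindent{\rm(1)} Let $\bb$ have no zero entry. For almost every $B$ such that $F$ has nonempty interior and no row of $B\x\leq\bb$ is redundant, $\nu_d(F)=\Omega(m^{1/d})$. If $n\in\{2,3\}$, then $\nu_d(F)=\Theta(m^{1/d})$ for these $B$.

\noindent{\rm(2)} For almost every choice of $v>n$ points in convex position in $\R^n_+$, their convex hull $F$ has $\nu_d(F)=\Theta(v^{1/d})$.

\noindent{\rm(3)} Let $\bu_1,\ldots,\bu_m$ be independent and uniform on the unit sphere of $\R^n$, and let $F=\{\x\geq\0~|~\bu_i^\top(\x-2\e)\leq1,~i\in[m]\}$. Then the expectation of $\nu_d(F)$ is $\Theta(m^{1/d})$.
\end{corollary}
{\bf Proof.} (1) An irredundant row defines a facet of $F$, and this facet together with $b_i\neq0$ determines the row. So the family is finite-to-one, and Theorem \ref{lower} applies with $\rho=mn$ whenever the admissible matrices have positive measure. For $n\leq3$ we have $k=1$, and Theorem \ref{upper}(2) gives the upper bound.

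(2) Apply Theorem \ref{lower} with $\rho=nv$, and Theorem \ref{upper}(1).

(3) The unit ball centered at $2\e$ lies in the open orthant. Distinct $\bu_i$ give distinct tangent hyperplanes of this ball, and each defines a facet of $F$. Theorem \ref{lower} with $\rho=(n-1)m$ gives the lower bound almost surely.

Let $U={\rm conv}\{\bu_1,\ldots,\bu_m\}$. Except with probability exponentially small in $m$, the points hit each member of a fixed finite cover of the sphere by small caps, and then $U$ contains the ball of radius $1/2$ about the origin. In that event $F-2\e$ is the polar of $U$, so $v$ is the number of facets of $U$. This number has expectation $O(m)$ \cite{BMT}. The upper bound follows from Theorem \ref{upper}(1) and Jensen's inequality, with Theorem \ref{cyz} covering the exceptional event.
\qed

\begin{remark}
Part (1) is not vacuous. For $\bb=\e$, every matrix whose rows are distinct positive unit vectors is admissible, as are all nearby matrices. The exceptional set is nowhere dense, so the lower bound also holds for some rational data.
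\end{remark}

Next, we show that the saving cannot be obtained by splitting the constraint of Theorem \ref{cyz} into smaller constraints of the same kind.

\begin{proposition}\label{mode}
Let $m>d^2$, and let $F$ be the $m$-gon ${\rm conv}\{(i,i^d)~|~i\in[m]\}$. Suppose that $C_F+R_F$ is described by $\X_{0\cdots0}=1$ and finitely many constraints $\X[A_j]\in\C^*_{N_j,d}$, with arbitrary matrices $A_j\in\R^{N_j\times3}$. Then $N_j\geq m$ for some $j$.
\end{proposition}
{\bf Proof.} The constraints define a convex cone whose slice $\X_{0\cdots0}=1$ is bounded and has more than one point. The cone is therefore generated by this slice, and equals $\C^*_d(K)$. For $\y\in K$ it follows that $A_j\y\geq\0$, or that $d$ is even and $A_j\y\leq\0$.

If $d$ is even and $A_j$ has rank at most one, put $K_j=\R^3$. Otherwise the sign is constant on $K$; for rank at least two, this holds because ${\rm int}\,K\setminus\ker A_j$ is connected. Replacing $A_j$ by $-A_j$ if necessary, we then have $K\subseteq K_j:=\{\y~|~A_j\y\geq\0\}$. In both cases, the $j$-th constraint holds on the closure of $\C^*_d(K_j)$. So the intersection of these closures lies in $\C^*_d(K)$.

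Let $\mathcal P_j$ be the cone of forms of degree $d$ that are nonnegative on $K_j$. By duality, each form of degree $d$ that is nonnegative on $K$ lies in the closure of $\sum_j\mathcal P_j$. This sum is closed, because its terms are closed subcones of one pointed closed cone, that of the forms nonnegative on $K$.

The form $p(\y)=y_0^{d-1}y_2-y_1^d$ is nonnegative on $K$, so $p=\sum_jp_j$ with $p_j\in\mathcal P_j$. Each $p_j$ vanishes at the $m$ zeros $(1,i,i^d)$ of $p$. Since $p_j(1,t,t^d)$ has degree at most $d^2<m$, it vanishes identically. Hence $p_j=c_jp$ for constants $c_j$, and some $c_j$ is positive. For this $j$, the polyhedron $\{\x~|~(1,\x)\in K_j\}$ contains $F$ and lies in $\{x_2\geq x_1^d\}$. By strict convexity, all $m$ points $(i,i^d)$ are among its vertices. A planar polyhedron with $m$ vertices needs at least $m$ inequalities, so $N_j\geq m$.
\qed

\subsection{The dual copositive problems}
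The conic dual of (\ref{primal}) is
\begin{equation}\label{dual}
\sup~\lambda\quad{\rm s.t.}\quad\A_f-\lambda M_d(\e_0)=\Phi^*(\U),~~\U\in\C_{N,d},
\end{equation}
where $\Phi^*$ is the adjoint of $\Phi$. Lowering the dimension does not affect its strict feasibility.

\begin{proposition}\label{slater}
Let $\Phi$ satisfy {\rm(\ref{preimage})}. Then {\rm(\ref{dual})} is strictly feasible if and only if the degree $d$ part of $f$ is positive on $REC_F\setminus\{\0\}$. In this case, which includes every bounded $F$, the value of {\rm(\ref{dual})} is $\inf_Ff$.
\end{proposition}
{\bf Proof.} Since $\C^*_d(K)$ is pointed, $\Phi$ is injective and $\Phi^*$ is onto. By (\ref{preimage}), the closure of $\Phi^*(\C_{N,d})$ is the cone of forms nonnegative on $K$. Hence $\Phi^*$ maps the interior of $\C_{N,d}$ onto the set of forms positive on $K\setminus\{\0\}$ \cite[Theorems 6.3 and 6.6]{Rock}. By compactness, $\A_f\y^d-\lambda y_0^d$ is such a form for some $\lambda$ exactly when $\A_f\y^d>0$ for all nonzero $\y\in K$ with $y_0=0$. The last statement is the conic duality theorem.
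\qed

By Example \ref{exA}, Proposition \ref{slater} also covers Theorem \ref{cyz}. So, for unbounded $F$, the strict feasibility stated in \cite[Section 4.3]{CYZ} needs this positivity hypothesis. With auxiliary variables, exact duality can be had without it. We start from a decomposition into simplices, as Anstreicher and Burer \cite{AB} do for quadratic problems, and place all the simplices in one small cone.

\begin{theorem}\label{attain}
Suppose that $K$ is a union of $\tau$ simplicial cones. Then $F$ has an extended reformulation of dimension $N=d(n+1)\lceil\tau^{1/d}\rceil$ with two equations. For every $f\in\R_d[\x]$ that is bounded below on $F$, its dual has value $\inf_Ff$, and this dual value is attained.
\end{theorem}
{\bf Proof.} Let $s=\lceil\tau^{1/d}\rceil$. With repetitions, write the cones as $V_\iota\R^q_+$, where $\iota=(i_1,\ldots,i_d)\in[s]^d$. Split $\z\in\R^N$ into blocks $\z_{j,i}\in\R^q$ with $j\in[d]$ and $i\in[s]$. Put $\w_j=\sum_i\z_{j,i}$ and $\w=\frac1d\sum_j\w_j$. Define a linear map $\pi:S^{d,N}\to S^{d,q}$ and a form $g(\z)=\G\z^d$ by
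\begin{align*}
\pi(M_d(\z))&=\sum_\iota{\rm Sym}\,(V_\iota\z_{1,i_1}\circ\cdots\circ V_\iota\z_{d,i_d}),\\
g(\z)&=(\e^\top\z)^{d-2}\sum_{j=1}^d\Big(\|\w_j-\w\|^2+\sum_{i\neq i'}(\e^\top\z_{j,i})(\e^\top\z_{j,i'})\Big),
\end{align*}
where Sym averages over the permutations of the modes. The tensor $\G$ is copositive. A point $\z\geq\0$ is a zero of $g$ exactly when, for some $\iota$, all the blocks $\z_{j,i_j}$ equal $\w$ and the others vanish. In that case $\pi(M_d(\z))=M_d(V_\iota\w)$. By (\ref{lifted}),
$$
C_F+R_F=\{\pi(\Y)~|~\Y\in\C^*_{N,d},~\langle\G,\Y\rangle=0,~\pi(\Y)_{0\cdots0}=1\}.
$$
The dual problem maximizes $\lambda$ over $(\lambda,\gamma)\in\R^2$ subject to
$$
\pi^*(\A_f-\lambda M_d(\e_0))+\gamma\G\in\C_{N,d}.
$$

Take $\lambda=\inf_Ff$ and $\A=\A_f-\lambda M_d(\e_0)$, so that $\A\y^d\geq0$ on $K$. By weak duality and homogeneity, it suffices to find $\gamma$ such that
\begin{equation}\label{penalty}
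\langle\A,\pi(M_d(\z))\rangle\geq-\gamma g(\z)\qquad\mbox{whenever }\z\geq\0,~\e^\top\z=d.
\end{equation}
On this compact set, $\e^\top\w=1$. In the rest of the proof, the constants may depend on everything except $\z$.

If $\e^\top\w_j<1/2$ for some $j$, then $g(\z)\geq1/(4q)$, and (\ref{penalty}) holds for large $\gamma$. Otherwise, choose $i_j$ with $\e^\top\z_{j,i_j}\geq1/(2s)$ for each $j$. Then $\sum_{i\neq i_j}\e^\top\z_{j,i}\leq2s\,g(\z)$, and so
$$
\langle\A,\pi(M_d(\z))\rangle=\langle\A,V_\iota\w_1\circ\cdots\circ V_\iota\w_d\rangle+O(g(\z)).
$$
Expand the right-hand side in the differences $\w_j-\w$. The linear terms cancel, because $\A$ is symmetric and the differences sum to zero. The higher terms are $O(g(\z))$, because $\|\w_j-\w\|^2\leq g(\z)$. The constant term $\A(V_\iota\w)^d$ is nonnegative. This proves (\ref{penalty}).
\qed

\begin{remark}
For $n\in\{2,3\}$, Euler's formula gives a triangulation with $\tau=O(m)$. Theorem \ref{attain} then has dimension $O(m^{1/d})$. By Theorem \ref{lower}, this order is optimal among extended reformulations with a bounded number of equations.
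\end{remark}

\section{Conclusions}
For fixed $n,d\geq2$ and a full-dimensional feasible set, a slack-free completely positive reformulation needs far fewer cone coordinates than there are inequalities. The worst-case dimension is $\Theta(v^{1/d})$ in the number of vertices and extreme directions. It is $\Theta(m^{1/d})$ in the number of inequalities when $n\leq3$. These are statements about exact representation, and we make no claim about the strength of tractable relaxations of the smaller cones.

Two gaps remain. For $n\geq4$, the worst-case exponent of $m$ lies between $1/d$ and $k/(k+d-1)$. For extended reformulations with arbitrarily many equations, one may assume $\ell\leq N^d$, and Theorem \ref{lower} then gives only $\Omega(m^{1/(2d)})$. We do not know the optimal exponent in either case.

\end{document}
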